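\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Limit points of the iterative scaling procedure\\ for random marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\mcl}{\mathcal}
\begin{document}
\maketitle

\begin{abstract}
The iterative scaling procedure (ISP) alternately rescales the rows and the columns of a nonnegative matrix to prescribed sums. Its two limit points split into blocks. We ask what the limit points look like when the prescribed sums are random, and give exact answers for every matrix. The distance between them is a mixture of beta distributions, with weights read off from a Tutte polynomial. The law of the limiting multiplier of a row is given by a percolation problem for matchings. For sparse random $m\times n$ matrices, a giant block appears when the number of nonzero entries passes $e(m+n)$, and we find its size.
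\end{abstract}

\section*{Introduction}

The input of the {\it iterative scaling procedure} (ISP), or Sinkhorn's algorithm, is a nonnegative $m\times n$ matrix $A$ with no zero row or column, together with positive {\it marginals} $r_1,\dots,r_m$ and $c_1,\dots,c_n$. The procedure rescales the rows to have sums $r_i$, then rescales the columns to have sums $c_j$, and repeats.

The matrices obtained after the row steps converge to a matrix $B$, and those obtained after the column steps converge to a matrix $C$ \cite{GR}. We have $B=C$ exactly when some nonnegative matrix, vanishing wherever $A$ does, has both sets of marginals. In general some entries tend to zero, and $B$ and $C$ break up into diagonal blocks. Aas \cite{Aas} showed how to compute the blocks from the marginals and the support of $A$; see also \cite{BL,HHS,Puk}.

These results treat one instance at a time. In this note we fix $A$ and ask what the limit points are for typical marginals. We call the marginals {\it uniform} if $r$ and $c$ are independent, uniformly distributed probability vectors. We call them {\it exponential} if all the $r_i$ and $c_j$ are independent exponential variables of mean $1$.

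We find the exact law of the first block's quotient in the algorithm of Aas (Proposition \ref{first}), of the distance between $B$ and $C$ (Proposition \ref{distance}), of the whole block decomposition (Proposition \ref{all}), and of the multiplier of any one row or column (Proposition \ref{single}). All four are governed by a matroid attached to the support of $A$. We then let $A$ be sparse and random as well. The exact formulas lead to a phase transition, and to the proportion of entries which the ISP sends to zero (Proposition \ref{giant}).

We have not found this question in the literature, but one number in the answer is known in another language. The probability that $B=C$ is, up to normalization, the volume of a root polytope. Postnikov \cite{Pos} computed this volume, and it equals a beta invariant (see \cite{FM}). Closely related is the work of Oh \cite{Oh}, who used Postnikov's triangulations to express a one-variable specialization of the Tutte polynomial of a transversal matroid by lattice points. Proposition \ref{distance} interprets the full two-variable polynomial.

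The closest work on sparse random instances is that of Hajek \cite{Haj} and of Anantharam and Salez \cite{AS} on balanced loads. These are the multipliers of the ISP when $A$ is the incidence matrix of a graph and all marginals are $1$. Their limiting law is described there by a distributional fixed point equation, which is solved numerically, and a limiting law does not determine the sizes of the blocks. In our model the law is explicit and we also identify the large block. The equations which appear, and the constant $e$, are familiar from the work of Karp and Sipser \cite{KS} on matchings. For the scaling of a random matrix to fixed marginals, see \cite{DLP}.

One observation will be used throughout. Multiplying $r$ or $c$ by a constant only multiplies $B$ or $C$ by that constant. Normalizing exponential marginals gives uniform ones, so the blocks have the same law in the two models. Marginals are exponential unless we say otherwise.

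\section*{An example}

Let $A$ have the support of the example in \cite{Aas},
$$
\begin{pmatrix} *&0&0&0\\ *&*&0&0\\ *&*&*&*\\ *&*&*&* \end{pmatrix}.
$$
Take four generic vectors in $\mathbb R^4$ with the supports of these rows, and add the four unit vectors. The matroid of these eight vectors has Tutte polynomial
\begin{multline*}
x^4+3x^3+5x^2+7x+y^4+4y^3+7y^2+7y\\
+5xy+(3x^2y+2xy^2)+(x^3y+x^2y^2).
\end{multline*}
For uniform marginals, Proposition \ref{distance} gives the law of $\frac12\sum|b_{ij}-c_{ij}|$ as the following mixture.
$$
\begin{array}{c|cccc}
\text{law} & 0 & \Beta(1,6) & \Beta(2,5) & \Beta(3,4)\\ \hline
\text{weight} & 7/20 & 5/20 & (3+2)/20 & (1+2\cdot1)/20
\end{array}
$$
The first weight comes from the term $7x$, and the others from the mixed terms. The first is easy to check. The ISP converges when $r_1\le c_1$ and $r_1+r_2\le c_1+c_2$. This holds for $7$ of the $20$ equally likely ways to interleave the three proper partial sums of $r$ with those of $c$.

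For a large example, take a random $n\times n$ matrix with five nonzero entries per row on average. By Proposition \ref{giant}, all blocks of $B$ have size $o(n)$. With six entries per row, a single block contains about $53\%$ of the rows and columns.

\section*{Limit points}

A {\it line} is a row or a column. Let $U$ be the set of rows, $V$ the set of columns, and $E=U\sqcup V$. When we write a set of lines as $I\cup J$, we mean that $I\subseteq U$ and $J\subseteq V$. Let $G$ be the bipartite graph on $E$ with an edge $ij$ whenever $a_{ij}\ne0$, and let $N(I)$ be the set of neighbours of $I$. Put $r(I)=\sum_{i\in I}r_i$ and $|r|=r(U)$, and likewise for $c$.

We recall what we need from \cite{Aas}. The matrices $B$ and $C$ have the same support, and we call its connected components the {\it blocks}. On a block $I\cup J$ we have $B=qC$, where $q=r(I)/c(J)$ is the {\it quotient} of the block. Write $q_\ell$ for the quotient of the block containing the line $\ell$. The factors by which the ISP multiplies row $i$ and column $j$ tend to $q_i$ and $1/q_j$. As the entries stay bounded, $q_i\le q_j$ for every edge $ij$.

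A nonzero entry $(i,j)$ tends to zero exactly when $i$ and $j$ lie in different blocks. Indeed, if they lie in the same block, they are joined by a path of entries with positive limits, and scaling preserves alternating products around cycles.

It is convenient to replace quotients by {\it levels}
$$\theta_\ell=\frac1{1+q_\ell},\qquad\text{and to put}\qquad F_t=\{\ell\in E:\theta_\ell<t\}\quad(0<t<1).$$
We will also meet matrices with zero lines. These lines are left out of the ISP and belong to no block. A zero row gets level $0$ and a zero column gets level $1$. With this convention $F_t$ is defined for every bipartite graph.

Call $F=I\cup J$ {\it closed} if $N(I)\subseteq J$, and put $D_t(F)=tr(I)-(1-t)c(J)$. We say that the {\it rows fit} in a bipartite graph $H$ if some nonnegative matrix supported on the edges of $H$ has row sums $tr_i$ and column sums at most $(1-t)c_j$. The {\it columns fit} if some such matrix has column sums $(1-t)c_j$ and row sums at most $tr_i$. Let $f_H(t)$ and $g_H(t)$ be the probabilities of these two events.

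The next lemma is a version of the known description of the blocks by minimum cuts \cite{Aas,HHS}.

\begin{lemma}\label{cut}
The set $F=F_t$ is closed, the columns fit in $G[F]$, and the rows fit in $G-F$. Any set with these three properties maximizes $D_t$ among closed sets.
\end{lemma}
\begin{proof}
The set $F_t$ is closed since $\theta_j\le\theta_i$ for every edge $ij$. The entrywise minimum of $tB$ and $(1-t)C$ equals $(1-t)C$ on the blocks in $F_t$ and $tB$ on the others. This gives the other two properties.

Suppose $F$ has all three properties. The two matrices provided combine to a matrix supported on $G$, with row sums at most $tr_i$, column sums at most $(1-t)c_j$, and total $t|r|-D_t(F)$. If $F'=I'\cup J'$ is closed, then every edge meets $J'$ or $U\setminus I'$. So the total is at most $t|r|-D_t(F')$.
\end{proof}

For fixed $t$ the maximizer is almost surely unique. Hence, for closed $F$,
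\begin{equation}\label{product}
\Pr(F_t=F)=g_{G[F]}(t)\,f_{G-F}(t).
\end{equation}

\section*{The first block}

We define a matroid $M=M(G)$ on $E$ by vectors in $\mathbb R^n$. Column $j$ is the $j$th unit vector. Row $i$ is a vector with support $N(i)$, and the nonzero coordinates of all the rows are algebraically independent. This is the fundamental transversal matroid of $G$. The rank $\rk(I\cup J)$ is $|J|$ plus the size of a maximum matching between $I$ and $V\setminus J$. The Tutte polynomial of $M$ is
$$T_G(x,y)=T_M(x,y)=\sum_{S\subseteq E}(x-1)^{n-\rk S}(y-1)^{|S|-\rk S}=\sum_{k,l}\tau_{kl}(G)\,x^ky^l.$$

We use the following standard facts \cite{BO}. We have $T_M=T_{M\setminus\ell}+T_{M/\ell}$, unless $\ell$ is a coloop or a loop, in which case $T_M$ is $xT_{M\setminus \ell}$ or $yT_{M\setminus\ell}$ respectively. Thus the coefficients are nonnegative, and $\tau_{00}=0$ if $E\neq\emptyset$. If $1/x+1/y=1$, then $T_G(x,y)=x^ny^m$. We also need the convolution formula of Kook, Reiner and Stanton \cite{KRS}, valid for every matroid:
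\begin{equation}\label{krs}
T_M(x,y)=\sum_{F\subseteq E}T_{M|F}(0,y)\,T_{M/F}(x,0).
\end{equation}

\begin{lemma}\label{minors}
If $F$ is closed, then $M|F=M(G[F])$ and $M/F=M(G-F)$. Otherwise the term of $F$ in (\ref{krs}) is zero.
\end{lemma}
\begin{proof}
If $F=I\cup J$ is closed, its vectors span the coordinate subspace $\mathbb R^J$, and the first claim follows. Otherwise there is an edge $ij$ in the graph between $I$ and $V\setminus J$. A minimum vertex cover of this graph contains $i$ or $j$. By K\H{o}nig's theorem, deleting that vertex lowers the matching number. So $i$ is a coloop of $M|F$, or $j$ is a loop of $M/F$.
\end{proof}

For a bipartite graph $H$, consider the space of all marginals $(r,c)$, with unit vectors $\mathbf e_\ell$. Let $\mcl P_H$ be the cone generated by the $\mathbf e_i+\mathbf e_j$ for edges $ij$ and the $\mathbf e_j$ for columns $j$. Define $\mcl Q_H$ in the same way, with rows in place of columns. The rows fit when $(tr,(1-t)c)\in\mcl P_H$, and the columns fit when this point lies in $\mcl Q_H$.

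\begin{lemma}\label{cones}
Let $H$ have $m$ rows and $n$ columns. For $x,y>0$,
$$\int_{\mcl P_H}e^{-|r|-\frac{|c|-|r|}x}\,dr\,dc=T_H(x,0),\qquad \int_{\mcl Q_H}e^{-|c|-\frac{|r|-|c|}y}\,dr\,dc=T_H(0,y).$$
Moreover $f_H(t)=t^n(1-t)^mT_H(\frac1t,0)$ and $g_H(t)=t^n(1-t)^mT_H(0,\frac1{1-t})$.
\end{lemma}
\begin{proof}
Call the integrals $P_H(x)$ and $Q_H(y)$. Both are $1$ if $H$ has no vertices, so assume that it has some. Triangulate $\mcl P_H$ using its generators. The linear form $|r|+(|c|-|r|)/x$ is $1$ on $\mathbf e_i+\mathbf e_j$ and $1/x$ on $\mathbf e_j$. So a full-dimensional simplicial cone with $k$ generators of the second kind contributes a constant times $x^k$. Here $k\ge1$, since those of the first kind lie in the hyperplane $|r|=|c|$. Thus $P_H$ is a polynomial without constant term, and so is $Q_H$.

Now let $x=1/t$ and $y=1/(1-t)$. Both integrands become $e^{-(1-t)|r|-t|c|}$. Multiplied by $t^n(1-t)^m$, this is the density of the random point $(r/(1-t),c/t)$, which is a positive multiple of $(tr,(1-t)c)$. Therefore
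$$f_H(t)=t^n(1-t)^mP_H(x),\qquad g_H(t)=t^n(1-t)^mQ_H(y).$$

We identify the two polynomials by an argument of Wiener--Hopf type. The probabilities (\ref{product}) sum to $1$. Together with (\ref{krs}) and Lemma \ref{minors}, this gives
$$\sum_{F\text{ closed}}Q_{H[F]}(y)P_{H-F}(x)=x^ny^m=\sum_{F\text{ closed}}T_{H[F]}(0,y)T_{H-F}(x,0).$$
By induction on the number of vertices, the terms with $F$ nonempty and proper agree. What remains is
$$P_H(x)-T_H(x,0)=T_H(0,y)-Q_H(y).$$
As $t\to0$ we have $x\to\infty$ and $y\to1$, so the polynomial on the left is constant. It has no constant term, so both sides vanish identically.
\end{proof}

The algorithm in \cite{Aas} begins by finding the largest quotient, which equals $\max_I r(I)/c(N(I))$. We can now give its distribution function.

\begin{proposition}\label{first}
For every $F\subseteq E$ and $0<t<1$,
$$\Pr(F_t=F)=t^n(1-t)^m\,T_{M|F}\Big(0,\frac1{1-t}\Big)\,T_{M/F}\Big(\frac1t,0\Big).$$
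In particular, for $q>0$,
$$\Pr\Big(\max_{I\ne\emptyset}\frac{r(I)}{c(N(I))}\le q\Big)=\frac{q^m}{(1+q)^{m+n}}\,T_G(1+q,0).$$
\end{proposition}
\begin{proof}
Combine (\ref{product}) with Lemmas \ref{minors} and \ref{cones}. For the second claim take $F=\emptyset$ and $t=1/(1+q)$.
\end{proof}

\section*{The distance between the limit points}

In this section and the next, $A$ has no zero lines. We compare $B$ and $C$ through
$$X=\sum_{i,j}(c_{ij}-b_{ij})_+,\qquad Y=\sum_{i,j}(b_{ij}-c_{ij})_+,\qquad Z=\sum_{i,j}\min(b_{ij},c_{ij}),$$
regarded as functions of the marginals. Note that $|r|=Y+Z$ and $|c|=X+Z$.

\begin{proposition}\label{distance}
For all $x,y>0$,
\begin{equation}\label{laplace}
\int_{\mathbb R_+^{m+n}}e^{-X/x-Y/y-Z}\,dr\,dc=T_G(x,y).
\end{equation}
For uniform marginals, $\frac12\sum|b_{ij}-c_{ij}|$ has the law
$$\binom{m+n-2}{m-1}^{-1}\bigg(\tau_{10}\,\delta_0+\sum_{k,l\ge1}\binom{k+l-2}{k-1}\tau_{kl}\,\Beta(k+l-1,\,m+n-k-l)\bigg),$$
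where $\delta_0$ is the unit mass at $0$.
\end{proposition}
\begin{proof}
Let $F=I\cup J$ be closed. By Lemma \ref{cut}, the set of marginals with $F_{1/2}=F$ is $\mcl Q_{G[F]}\times\mcl P_{G-F}$, up to a null set. On it, $B\ge C$ on the blocks in $F$ and $B\le C$ on the others. So
$$X=c(V\setminus J)-r(U\setminus I),\qquad Y=r(I)-c(J),\qquad Z=c(J)+r(U\setminus I).$$
By Lemma \ref{cones}, this set contributes $T_{G[F]}(0,y)T_{G-F}(x,0)$ to the integral. Summing over $F$ gives (\ref{laplace}).

Let $\lambda_0=\delta_0$, and for $k\ge1$ let $\lambda_k$ be the measure $w^{k-1}dw/(k-1)!$ on $\mathbb R_+$. The functions $X,Y,Z$ are homogeneous of degree one, so (\ref{laplace}) gives their full Laplace transform. Inverting it, the image of Lebesgue measure under $(X,Y,Z)$ is
\begin{equation}\label{image}
\sum_{k,l}\tau_{kl}\;\lambda_k\otimes\lambda_l\otimes\lambda_{m+n-k-l}.
\end{equation}
Only terms with $k+l<m+n$ occur, since $Z>0$.

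Let $\hat r,\hat c$ be uniform marginals and let $\phi$ be a bounded continuous function. Consider the image of $\phi(Y)\,dr\,dc$ under $(|r|,|c|)$. We compute its density at a point $(\rho,\sigma)$ with $\rho<\sigma$, first directly and then from (\ref{image}):
\begin{multline*}
\frac{\rho^{m-1}\sigma^{n-1}}{(m-1)!\,(n-1)!}\,\mathbb E\,\phi\big(Y(\rho\hat r,\sigma\hat c)\big)\\
=\sum_{k\ge1,\,l\ge0}\tau_{kl}\int_{[0,\rho]}\phi(w)\,\frac{(\sigma-\rho+w)^{k-1}(\rho-w)^{m+n-k-l-1}}{(k-1)!\,(m+n-k-l-1)!}\,\lambda_l(dw).
\end{multline*}
By Lemma \ref{cut}, $Y$ is a maximum of linear forms. So both sides are continuous, and we may put $\rho=1$ and let $\sigma\downarrow1$. Of the terms with $l=0$, only $\tau_{10}\phi(0)/(m+n-2)!$ survives. A term with $l\ge1$ tends to $\binom{k+l-2}{k-1}\tau_{kl}/(m+n-2)!$ times the mean of $\phi$ under the stated beta law. Finally, $Y=X=\frac12\sum|b_{ij}-c_{ij}|$ when $|r|=|c|$.
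\end{proof}

For exponential marginals, multiply (\ref{image}) by the density $e^{-X-Y-2Z}$. We find that $(X,Y,2Z)$ can be sampled by choosing $(k,l)$ with probability $2^{k+l-m-n}\tau_{kl}$, and then taking independent gamma variables of shapes $k$, $l$ and $m+n-k-l$.

\section*{The other blocks}

\begin{proposition}\label{all}
Let $K_1,\dots,K_s$ partition $E$, where $K_k$ has $m_k\ge1$ rows and $n_k\ge1$ columns. The probability that these are the blocks, with levels in $dt_1,\dots,dt_s$, is
$$\prod_{k=1}^s(m_k+n_k-1)\,\tau_{10}(G[K_k])\;t_k^{n_k-1}(1-t_k)^{m_k-1}\,dt_k,$$
provided that $t_k>t_{k'}$ whenever $k\ne k'$ and a row of $K_k$ is adjacent to a column of $K_{k'}$. Otherwise it is zero.
\end{proposition}
\begin{proof}
Write $K_k=I_k\cup J_k$ and $t_k=c(J_k)/(r(I_k)+c(J_k))$. Almost surely, no two disjoint sets containing both rows and columns give the same such ratio. In particular, different blocks have different levels. As in \cite{Aas}, call $K_k$ {\it feasible} if some nonnegative matrix supported on $G[K_k]$ has marginals $r_i/r(I_k)$ and $c_j/c(J_k)$.

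If the $K_k$ are the blocks, then they are feasible and the order condition holds. Conversely, suppose that these two conditions hold. For each rational $t$, the union of the $K_k$ with $t_k<t$ has the three properties in Lemma \ref{cut}, so almost surely it is $F_t$. Hence the lines of $K_k$ have level $t_k$, and the $K_k$ are the blocks.

The normalized marginals of the $K_k$ are uniform, and are independent of each other and of the $t_k$. By Proposition \ref{distance}, $K_k$ is feasible with probability $\tau_{10}(G[K_k])/\binom{m_k+n_k-2}{m_k-1}$. (If $G[K_k]$ has an isolated vertex, both numbers are zero.) The $t_k$ are independent with laws $\Beta(n_k,m_k)$, and multiplying by their densities gives the formula.
\end{proof}

To get the law of one quotient from this, we would have to sum over all partitions. The result of that sum is simple.

\begin{proposition}\label{single}
Fix a line $\ell$, and choose each other line independently with probability $t$. Then $\Pr(\theta_\ell<t)$ is the probability that the chosen lines span $\ell$ in $M$.

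For a row $i$ this says the following. Keep each other row with probability $1/(1+q)$ and each column with probability $q/(1+q)$. Then $\Pr(q_i>q)$ is the probability that adding row $i$ to the kept lines does not increase the size of a maximum matching.
\end{proposition}
\begin{proof}
Put $w=t/(1-t)$. Expanding both Tutte polynomials in Proposition \ref{first} by their definition gives
$$\Pr(F_t=F)=\sum_{S\subseteq F\subseteq S'}(-1)^{|S'\setminus F|}\,(-w)^{\rk S'-\rk S}\;t^{|S|}(1-t)^{m+n-|S|}.$$
Sum this over all $F$ containing $\ell$. For fixed $S$ and $S'$ the signs cancel unless $S'=S\cup\{\ell\}$. So if $S$ contains each line independently with probability $t$, then
$$\Pr(\theta_\ell<t)=\mathbb E\,(-w)^{\rk(S\cup\{\ell\})-\rk S}=1-\frac{\Pr(S\text{ does not span }\ell)}{1-t}.$$
The last event means that $\ell\notin S$ and that $S\setminus\{\ell\}$ does not span $\ell$. This proves the first claim. The second follows from the formula for the rank, the kept columns being those outside $S$.
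\end{proof}

\section*{The giant block}

Now let each entry of $A$ be nonzero with probability $p$, independently of the others and of the marginals. The nonzero values are arbitrary. We let $n\to\infty$ with $pm\to\mu$ and $pn\to\nu$, where $0<\mu,\nu<\infty$. Put
$$\kappa=\frac{\mu\nu}{\mu+\nu},\qquad t_*=\frac{\nu}{\mu+\nu}.$$
Thus $A$ has about $\kappa(m+n)$ nonzero entries.

The function $ze^{z\coth z}/\sinh z$ has logarithmic derivative $1/z-z/\sinh^2z>0$, and increases from $e$ to $\infty$ on $(0,\infty)$. So for $\kappa>e$ we may define $z$ and $\gamma$ by
\begin{equation}\label{gamma}
\frac{z\,e^{z\coth z}}{\sinh z}=\kappa,\qquad \gamma=\frac{2z}{\kappa}.
\end{equation}
We will show that $\gamma$ is the relative size of the largest block. The matroid enters through the following inequality, in which $d_\ell$ is the degree of $\ell$.

\begin{lemma}\label{bound}
For every bipartite graph $H$,
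$$f_H(t)\le\prod_{\text{rows }i}\big(1-t^{d_i}\big),\qquad g_H(t)\le\prod_{\text{columns }j}\big(1-(1-t)^{d_j}\big).$$
\end{lemma}
\begin{proof}
Let $x=1/t$. We claim that if an element $\ell$ of any matroid $M$ lies in a circuit with at most $d+1$ elements, then
$$T_M(x,0)\le(1+t+\dots+t^{d-1})\,T_{M\setminus\ell}(x,0).$$
If the circuit is all of $M$ and has $d'+1$ elements, the two evaluations are $x+\dots+x^{d'}$ and $x^{d'}$, and the claim holds. Otherwise take $\ell'$ outside the circuit. The rest of the circuit spans $\ell$, so $\ell'$ is a coloop of $M$ exactly when it is a coloop of $M\setminus\ell$, and the same holds for loops. Hence the same deletion-contraction rule for $\ell'$ applies on both sides. The hypothesis on $\ell$ holds in $M\setminus\ell'$ and in $M/\ell'$, so the claim follows by induction.

In $M(H)$, row $i$ and its $d_i$ neighbours form a circuit. Delete the rows one at a time. What remains has Tutte polynomial $x^n$, so Lemma \ref{cones} gives the first inequality. The second follows by transposing and replacing $t$ with $1-t$.
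\end{proof}

For $F_t=I\cup J$, put $\alpha_n(t)=|I|/m$, $\beta_n(t)=1-|J|/n$ and $\Delta_n(t)=pD_t(F_t)$. By Lemma \ref{cut}, $\Delta_n$ is Lipschitz with constant $p(|r|+|c|)$, which tends to $\mu+\nu$ in probability. With the abbreviations $u=t\mu\alpha$ and $v=(1-t)\nu\beta$, consider the equations
\begin{equation}\label{system}
\alpha=e^{-v},\qquad\beta=e^{-u},\qquad\Delta=u+v+uv-(1-t)\nu.
\end{equation}

\begin{lemma}\label{conc}
The triple $(\alpha_n(t),\beta_n(t),\Delta_n(t))$ satisfies (\ref{system}) up to errors whose supremum over $0<t<1$ tends to $0$ in probability.
\end{lemma}
\begin{proof}
Fix a small $\e>0$. We first show that for each $t$ the errors are $O(\e)$, except with exponentially small probability. All estimates are uniform in $t$.

Let $\mcl E$ be the event that $F_t$ contains $k$ rows and omits $h$ columns. Put $\pi_1=(1-p(1-t))^h$ and $\pi_2=(1-pt)^k$. A given set $F$ of this shape is closed with probability $(1-p)^{kh}\le\pi_1^k\pi_2^h$. The column degrees in $G[F]$ and the row degrees in $G-F$ are binomial, independent of each other and of $F$ being closed. So (\ref{product}) and Lemma \ref{bound} give
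\begin{equation}\label{binomial}
\Pr(\mcl E)\le\binom mk\pi_1^k(1-\pi_1)^{m-k}\cdot\binom nh\pi_2^h(1-\pi_2)^{n-h}.
\end{equation}
This is a product of two binomial probabilities. By Hoeffding's inequality, it is exponentially small unless $|k/m-\pi_1|\le\e$ and $|h/n-\pi_2|\le\e$. There are only $O(n^2)$ pairs $(k,h)$, so the first two equations follow.

For the third, take $(k,h)$ satisfying these two inequalities. Then $k\ge1$, as $\pi_1\ge(1-p)^n$. Let $|s|\le\frac12$ and $t'=t+st(1-t)$. Weighting by $e^{sD_t(F)}$ changes the rates of the row and column marginals in $F$ to $1-st=(1-t')/(1-t)$ and $1+s(1-t)=t'/t$. The normalizing factor is $(1-st)^{-k}(t/t')^{n-h}$. With the new rates, the columns fit in $G[F]$ with probability $g_{G[F]}(t')$. Repeating the proof of (\ref{binomial}), whose right side is at most $1$, we get $\mathbb E[e^{sD_t(F_t)};\mcl E]\le e^{\Lambda(s)}$, where
$$\Lambda(s)=-k\log(1-st)+(n-h)\log\frac{\psi(t')}{\psi(t)},$$
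$$\psi(t)=\frac{1-(1-pt)^k}{pt}=\sum_{a=0}^{k-1}(1-pt)^a.$$
Since $pk=O(1)$, both $\psi'/\psi$ and $\psi''/\psi$ are bounded, so $\Lambda''=O(n)$. Apply Markov's inequality with a small $s$ of each sign. It shows that $\mcl E$ occurs together with $|D_t(F_t)-\Lambda'(0)|>\e n$ with exponentially small probability. Here
$$\Lambda'(0)=tk-(1-t)(n-h)+(1-t)(n-h)\frac{k(1-pt)^{k-1}}{\psi(t)}.$$
The last fraction is at most $1$, and $n-h=npt\psi(t)+O(\e n)$. So the last term is $t(1-t)pkh+O(\e n)$. Multiplying by $p$ gives the third equation.

It remains to treat all $t$ at once. Condition on $G$, on the blocks, and on the order of their levels. By Proposition \ref{all}, the logarithms $\xi$ of the quotients then have a joint density with one factor $e^{m'\xi}(1+e^\xi)^{-m'-n'}$ for each $m'\times n'$ block, up to a constant. Condition further on the smallest $\xi$ and on all but one of the gaps between consecutive values. The remaining gap has a density on $(0,\infty)$ whose logarithm is $(m+n)$-Lipschitz. Such a density is at most $m+n$. So with probability $1-O(1/n)$ all gaps exceed $n^{-3}$. Also with probability $1-O(1/n)$, all marginals lie in $[n^{-2},n]$, and then all $|\xi|\le5\log n$.

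Consider the grid of those $t$ for which $\log\frac{1-t}t$ is a multiple of $n^{-4}$ in $[-6\log n,6\log n]$. On the two events above, every $t$ is within $o(1)$ of a grid point with the same set $F_t$. The grid has polynomial size, so a union bound and the Lipschitz property of $\Delta_n$ finish the proof.
\end{proof}

Since $\Delta_n$ is continuous, a large block must carry $(\alpha_n,\beta_n)$ between two solutions of (\ref{system}) with the same $\Delta$. There is at most one way to do so.

\begin{lemma}\label{two}
Let $0\le t\le1$. Suppose that $(\alpha,\beta,\Delta)$ and $(\alpha',\beta',\Delta)$ solve (\ref{system}), with $\alpha<\alpha'$. Then $t=t_*$, $\kappa>e$, and $\alpha'-\alpha=\beta-\beta'=\gamma$.
\end{lemma}
\begin{proof}
For $t=0$ and $t=1$ the solution is unique. Otherwise $\sigma=u'-u$ and $\rho=v-v'$ are positive. From $u'=ue^\rho$ and $v=v'e^\sigma$ we get $u=\sigma/(e^\rho-1)$ and $v'=\rho/(e^\sigma-1)$. The third equation now gives
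$$0=\sigma(1+v')-\rho(1+u)=\sigma\rho\,\big(\omega(\rho)-\omega(\sigma)\big),\qquad\omega(w)=\frac1w-\frac1{e^w-1}.$$
As $\omega'(w)=(2\sinh\frac w2)^{-2}-w^{-2}<0$, we have $\sigma=\rho$. Call this number $2z$. Then $u=v'=ze^{-z}/\sinh z$ and $v=u'=z+z\coth z$. Hence
$$t\mu=ue^v=v'e^{u'}=(1-t)\nu.$$
So $t=t_*$, and the common value is $\kappa$. Thus $z$ satisfies (\ref{gamma}), which forces $\kappa>e$, and $\alpha'-\alpha=\beta-\beta'=2z/\kappa$.
\end{proof}

For $t<t_*$, let $(\alpha(t),\beta(t))$ be the solution of the first two equations in (\ref{system}) with the smallest $\alpha$. For $t>t_*$, let it be the one with the largest $\alpha$.

\begin{proposition}\label{giant}
The following hold in probability.
\begin{enumerate}
\item[(a)] If $\kappa\le e$, the largest block has $o(n)$ lines. If $\kappa>e$, it has $(\gamma+o(1))m$ rows and $(\gamma+o(1))n$ columns, and the second largest has $o(n)$ lines.
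\item[(b)] For $t\ne t_*$, the proportions of rows and of columns with level less than $t$ tend to $\alpha(t)$ and $1-\beta(t)$.
\item[(c)] The proportion of the nonzero entries of $A$ which the ISP sends to zero tends to $\int_{(0,1)}(1-\beta(t-))\,d\alpha(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
It is enough to prove the claims along a further subsequence of any given subsequence. So for (a) and (b) we may consider a fixed sequence of instances in which the errors in Lemma \ref{conc} tend to $0$, different blocks have different levels, and $p(|r|+|c|)$ is bounded. By the Arzel\`a--Ascoli theorem we may assume that $\Delta_n$ converges uniformly to a continuous function $\Delta$ on $[0,1]$.

By a {\it state} at $t\in[0,1]$ we mean an accumulation point of $(\alpha_n(t_n),\beta_n(t_n))$ for some sequence $t_n\to t$. Every state at $t$ solves (\ref{system}) with the value $\Delta(t)$. By Lemma \ref{two} there is exactly one state at each $t$, except that there may be two at $t_*$ when $\kappa>e$. Limits of states are states. So away from $t_*$ the state is continuous in $t$, and it is the limit of $(\alpha_n(t),\beta_n(t))$. As $F_t$ grows with $t$, the corresponding $u(t)$ is strictly increasing and $v(t)$ is strictly decreasing. We will use the identities
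\begin{equation}\label{uv}
t\mu=ue^v,\qquad(1-t)\nu=ve^u.
\end{equation}
The rest of the proof has five steps.

\begin{itemize}
\item $uv\le1$ for $t\ne t_*$.

Let $0<t<t'<1$, both different from $t_*$, and put $\sigma=u(t')-u(t)$ and $\rho=v(t)-v(t')$. By (\ref{uv}),
$$\rho<\log\frac{u(t')}{u(t)}\le\frac\sigma{u(t)},\qquad\sigma<\log\frac{v(t)}{v(t')}\le\frac\rho{v(t')}.$$
So $u(t)v(t')<1$. Now let $t'\downarrow t$.

\item $u<v$ for $t<t_*$, and $u>v$ for $t>t_*$.

By (\ref{uv}), $u=v$ is possible only at $t_*$. The claim holds at $t=0$ and $t=1$, so it follows by continuity.

\item Proof of (b).

Let $0<t<t_*$. The first two steps give $u<1$. The solutions of (\ref{system}) correspond, through their values of $u$, to the roots $w$ of
$$\log w+(1-t)\nu e^{-w}=\log(t\mu).$$
For $w<u$ we have $(1-t)\nu we^{-w}<uv\le1$, so the left side has positive derivative there. Hence $u$ is the smallest root. By symmetry, for $t>t_*$ the state has the smallest possible $v$, that is, the largest $\alpha$.

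\item Proof of (a).

Let $\kappa>e$. If the left and right limits of the state at $t_*$ were equal, the first two steps would give $u=v\le1$ there, and so $\kappa=ue^u\le e$. Hence these limits are the two states at $t_*$, and both coordinates differ by $\gamma$.

Given a small $\e>0$, take $\eta$ small and then $n$ large. For all $|t-t_*|\le\eta$, the pair $(\alpha_n(t),\beta_n(t))$ is within $\e$ of one of the two states. It is near the first at $t_*-\eta$ and near the second at $t_*+\eta$. This pair is a monotone step function of $t$, with one step for each block. So exactly one step passes from the first state to the second. Its block has $(\gamma+O(\e))m$ rows and $(\gamma+O(\e))n$ columns.

Conversely, let $\kappa$ be arbitrary, and take blocks with at least $\e n$ lines for infinitely many $n$. They produce two different states at an accumulation point of their levels. So $\kappa>e$, and these blocks are eventually the step just found.

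\item Proof of (c).

A nonzero entry tends to zero exactly when $\theta_i>\theta_j$. Such positions involve no zero lines, and the density in Proposition \ref{all} does not depend on which of them are edges. So, given all the levels, they are nonzero independently with probability $p$. As $A$ has $(1+o(1))pmn$ nonzero entries, the required proportion differs by $o(1)$ from the proportion of all $mn$ positions which have $\theta_i>\theta_j$.

By (b), the levels of a uniformly chosen row and column tend in law to independent variables with distribution functions $\alpha$ and $1-\beta$. Their only possible common atom is at $t_*$. By the previous step this atom comes from a single block, whose positions are not counted. So the limit is the probability that the first variable is strictly larger than the second, which is the stated integral.\qedhere
\end{itemize}
\end{proof}

\section*{Future work}

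Three problems are left open.

First, Proposition \ref{giant} does not give the order of the second largest block, or of the largest one when $\kappa=e$. Our formulas also depend on the exponential law, and we do not know the threshold for other laws of the marginals.

Second, the proof of Proposition \ref{single} works by cancellation. It would be good to have a coupling which turns exponential marginals into a random set of lines.

Finally, by (\ref{krs}) the numbers in Proposition \ref{first} form a probability distribution for every matroid of rank $n$ on $m+n$ elements. We do not know a scaling procedure which produces this distribution in general.

\end{document}
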